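# Lower bounds for inexact PDE solves in the computation of tangential steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

**AMS MSC 2020:** 49M41, 65F10, 65Y20, 68Q17

Composite step methods for optimal control compute tangential steps by a projected conjugate gradient method whose preconditioner solves the state and adjoint equations accurately. We determine how much of this work can be saved in the worst case. The state operator is symmetric positive definite, has preconditioned condition number at most $\kappa$, $\kappa\ge2$, and is accessible only through matrix-vector products. Only these products are counted.

Consider the problems for which, with exact solves, the standard estimate guarantees a relative energy error $\delta\le1/4$ after $O(n)$ iterations, where $\tau=n/\log(1/\delta)\ge1$. Let $\sigma_j$ be the product of given bounds for the $j$-th singular values of the control and observation operators. If $\sigma_n\ge1000\tau$, the deterministic complexity is of order $\sqrt\kappa\sum_{j\le n}\log(\sigma_j/\tau)$. For a fixed number of controls and a small Tikhonov parameter, the Schur complement method is asymptotically optimal among deterministic methods up to one PDE solve. Randomized algorithms need at least order $\sqrt\kappa\,n\log\sigma_n$ products if $n$ is large and $\sigma_n$ exceeds both $n^{50}$ and a constant depending on $\kappa$.

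**Keywords:** composite step methods, constraint preconditioning, inexact solves, lower complexity bounds

## 1 Introduction

This work concerns the cost of the linear algebra inside composite step methods for optimization with PDEs. In the method of Lubkoll, Schiela and Weiser [9], tangential steps for large problems are computed by a projected preconditioned conjugate gradient method (PPCG). Each iteration contains a state and an adjoint solve. In [9, Sec. 7.1] these solves are required to be highly accurate, and it is left open how far this can be relaxed. One might hope that a bounded number of multigrid cycles per iteration suffices once the outer iteration is suitably redesigned. We show that in general no black-box algorithm achieves this, and we identify what can be achieved.

For a tracking type functional in Gauss-Newton approximation, the tangential problem reads, in suitable coordinates,

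$$\min_{y,u}\ \tfrac12\|Cy\|^2+\tfrac12\|u\|^2-g^Tu\quad\text{s.t.}\quad Ay=Bu. \tag{1}$$

Here $A$ is the preconditioned state operator, assumed symmetric with $I\le A\le\kappa I$. The control operator $B$ contains the factor $\alpha^{-1/2}$, where $\alpha$ is the Tikhonov parameter, and $C$ is the observation operator. With $S:=CA^{-1}B$ and $H:=I+S^TS$ the optimal control is $u_*=H^{-1}g$. As in [9, Sec. 7.2], we ask for a small relative energy error,

$$\|u-u_*\|_H\le\delta\|u_*\|_H,\qquad \delta\in\,]0,1/4]. \tag{2}$$

Suppose that the usual outlier estimate bounds the number of exact PPCG iterations by $O(n)$, with $\tau=n/\log(1/\delta)\ge1$. Let $\sigma_j$ be the product of given bounds for the $j$-th singular values of $B$ and $C$. For $\kappa\ge2$ and $\sigma_n\ge1000\tau$ we prove that the best deterministic algorithm needs, in the worst case and up to absolute constants,

$$\sqrt\kappa\,\sum_{j=1}^n\log\frac{\sigma_j}{\tau} \tag{3}$$

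products with $A$. This is the cost of $n$ PDE solves, the $j$-th of which has relative accuracy $\tau/\sigma_j$. The result includes the coarse tolerance $\delta=1/4$ that is used in [9] far from the solution.

The difficulty is that an algorithm need not perform separate solves. It may superpose right hand sides and reuse all earlier products. We control this by a determinant which a single product can reduce only by the squared Chebyshev factor. For randomized algorithms and large $\sigma_n$ we prove a simulation theorem, which replaces about $\sqrt\kappa\log\sigma_n$ products with $A$ by one product with $S$.

We close with some remarks on earlier work. Inexact constraint preconditioning for this problem class is treated in [14], and inexact Krylov methods in [17]. Lower bounds for a single linear system are classical for deterministic algorithms [11]. For randomized algorithms they were obtained in [2, 4, 16], and [4] includes outlying singular values. These results concern one level of iteration. Closest to (3) is [13], where matching bounds for affinely constrained minimization are proved for methods with a linear span restriction. They depend on two condition numbers and correspond to $\sigma_j\approx\tau$, where (3) has no logarithmic factor. To our knowledge, neither the necessity of this factor nor its dependence on the singular values was known. Borrowed techniques are credited where they are used.

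## 2 Problem classes and cost model

Let $\tilde A$ be a symmetric positive definite preconditioner with $\tilde A\le A\le\kappa\tilde A$. We obtain (1) by choosing coordinates that are orthonormal for $\tilde A$ on the state space $Y$, for the Tikhonov term on the control space $U$, and for the tracking term on the observation space $Z$. A product with $A$ then corresponds to one preconditioned iteration for the state equation. A linear term in $y$ can be moved into $g$ by one adjoint solve, and $y$ is recovered by one state solve. These two solves are not part of our problem.

We write $s_j(\cdot)$ for singular values in decreasing order and $\asymp$ for equality up to constant factors. For $\kappa>1$ and $n\ge2$ set

$$q:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \eta:=\frac{1-\kappa^{-1}}2,\qquad \tau:=\max\Big\{1,\frac n{\log(1/\delta)}\Big\}.$$

Then $\log(1/q)\ge2/\sqrt\kappa$, and $\log(1/q)\le2.5/\sqrt\kappa$ for $\kappa\ge2$.

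**Definition 2.1.** Let $\beta_1\ge\dots\ge\beta_n>0$, $\gamma_1\ge\dots\ge\gamma_n>0$ and $\sigma_j:=\beta_j\gamma_j$. The class $\mathcal P$ consists of all problems (1), of any finite dimension, with symmetric $A$ and

$$I\le A\le\kappa I,\qquad s_j(B)\le\beta_j,\quad s_j(C)\le\gamma_j\quad(j\le n),\qquad s_{n+1}(S)\le\tau .$$

An algorithm knows the parameters of $\mathcal P$ and the data $B,C,g$. It learns about $A$ through products $v\mapsto Av$ with adaptively chosen, arbitrary queries $v$. All other operations are exact and free.

To interpret $n$, recall the following estimate [1]. If at most $n$ eigenvalues of a positive definite matrix exceed $\chi$ times the smallest one, then CG reduces the energy error by the factor $\delta$ within

$$n+\big\lceil\tfrac12\sqrt\chi\,\log(2/\delta)\big\rceil \tag{4}$$

iterations. With exact solves, PPCG with the preconditioner of [9] is CG for $H$, and we may take $\chi=1+\tau^2$. For $n\ge\log(1/\delta)$ it thus needs $O(n)$ iterations on $\mathcal P$.

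## 3 The information contained in a product

In this section we construct answers to the queries that leave $F^TA^{-1}F$ largely undetermined, where $F:\mathbb R^d\to Y$ is a fixed injective map. The description of the remaining freedom by an operator interval goes back to Krein [8]. For Krylov information it corresponds to Gauss-Radau bounds [6]. We assume $\dim Y\ge d+2t$, where $t$ bounds the number of queries.

**Definition 3.1.** Let queries $v_1,\dots,v_s$ have received the answers $y_1,\dots,y_s$. A pair $(M,G)$ of symmetric matrices is *admissible* if there are a subspace $Y_s$ of dimension at most $d+2s$, containing $\operatorname{ran}F$ and all $v_i,y_i$, and symmetric operators $X_\pm$ on $Y_s$, such that

$$\kappa^{-1}I\le X_-\le X_+\le I,\qquad X_\pm y_i=v_i,\qquad F^TX_\pm F=M\pm G.$$

Whenever $Y_s$ is enlarged, we extend $X_-$ by $\kappa^{-1}I$ and $X_+$ by $I$ on the new orthogonal directions. Initially, $M=(1-\eta)F^TF$ and $G=\eta F^TF$ are admissible.

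**Lemma 3.2.** *Let $(M,G)$ be admissible with $G>0$. Then every pair with $M-G\le M'-G'\le M'+G'\le M+G$ is admissible. Moreover, there is $A$ with $I\le A\le\kappa I$, $Av_i=y_i$ and $F^TA^{-1}F=M$.*

*Proof.* Let $\Delta:=X_+-X_-$ and $J:=\Delta F(2G)^{-1}$. Then $F^TJ=I$ and $J(2G)J^T\le\Delta$. Set

$$X_-':=X_-+J(M'-G'-M+G)J^T,\qquad X_+':=X_+-J(M+G-M'-G')J^T.$$

Then $X_-\le X_-'\le X_+'\le X_+$ and $F^TX'_\pm F=M'\pm G'$. Since $\Delta y_i=0$, every operator between $X_-$ and $X_+$ maps $y_i$ to $v_i$. For the last claim take $(M',G')=(M,0)$, extend $X_+'$ to $Y$ and invert it. □

**Lemma 3.3.** *Let $(M,G)$ be admissible with $G>0$. Every query $v$ can be answered in such a way that afterwards a pair $(M,G')$ is admissible with*

$$0<G'\le G,\qquad\det G'\ge q^2\det G.$$

*Proof.* Enlarge $Y_s$ so that it contains $v$. Set $\Delta:=X_+-X_-$ on this space, and

$$\varrho:=\sqrt\kappa,\quad\lambda:=\frac1{\varrho+1},\quad\omega:=\sqrt{\varrho q/2},\quad \bar y:=(X_-+\lambda\Delta)^{-1}v,\quad e:=\Delta \bar y.$$

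If $e=0$, we answer $\bar y$ and change nothing. Otherwise we rescale $v$ so that $\bar y^Te=1$. The Cauchy-Schwarz inequality then gives $ee^T\le\Delta$.

Enlarge the space by an orthogonal unit vector $w$, extend $\Delta$ by zero, and answer $y:=\bar y+\omega w$. The vectors

$$f:=v-X_-y=\lambda e-\omega\varrho^{-2}w,\qquad h:=X_+y-v=\varrho\lambda e+\omega w$$

satisfy $y^Tf=1/(2\varrho)$ and $y^Th=\varrho/2$. Hence both

$$X_-':=X_-+2\varrho ff^T\quad\text{and}\quad X_+':=X_+-\tfrac2\varrho hh^T$$

map $y$ to $v$. Comparing coefficients, with $4\varrho\lambda^2=1-q^2$, we obtain

$$X_+'-X_-'=\Delta-ee^T+\big(qe-\tfrac{2\omega}\varrho w\big)\big(qe-\tfrac{2\omega}\varrho w\big)^T\ge0.$$

Since $F^Tw=0$, we have $F^TX_\pm'F=M\pm G'$ with $G'=G-\frac{1-q^2}2F^Tee^TF$. The matrix $F^Tee^TF$ has rank at most one and is bounded by $2G$, which gives the claim. □

## 4 Lower bounds for deterministic algorithms

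Let $U=\mathbb R^n$ and $Z=\mathbb R^m$ with $m\ge n$, and put $\gamma_j:=\gamma_n$ for $j>n$. We embed $U\times Z$ into $Y$ and choose

$$F=(B,\ C^T):=\operatorname{diag}(\beta_1,\dots,\beta_n,\gamma_1,\dots,\gamma_m).$$

Let $g=u_1$ and $z_1$ be the first unit vectors of $U$ and $Z$. Every $A$ with $I\le A\le\kappa I$ yields a problem in $\mathcal P$, and $S$ is the lower left block of $F^TA^{-1}F$. We call the corresponding block of $M$ its $S$-block. Initially it vanishes.

### 4.1 Rank one modifications

We measure the remaining freedom by two different norms,

$$\|u\|_G^2:=\min_{\tilde z\in Z}\,(u,\tilde z)^TG^{-1}(u,\tilde z)\quad(u\in U),\qquad\|z\|_G^2:=(0,z)^TG^{-1}(0,z)\quad(z\in Z).$$

Their Gram matrices $Q_U$ and $Q_Z$ increase when $G$ decreases, and $\det Q_U\det Q_Z=1/\det G$.

The *growth factor* of $Q_U$ over some period is $(\det Q_U^{\rm new}/\det Q_U^{\rm old})^{1/2}$. By monotonicity it bounds the growth of each $\|u\|_G$. It also bounds the growth of the product of any selection of the ordered eigenvalues of $Q_U^{1/2}$. The same holds for $Q_Z$.

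**Lemma 4.1.** *Let $(M,G)$ be admissible, $G>0$, and $0<\|u\|_G\|z\|_G\le1/4$. Then there is an admissible pair $(M',G')$ whose $S$-block is that of $M$ plus $zu^T$, with $0<G'\le G$ and $\det G'\ge\frac12\det G$.*

*Proof.* Let $\vartheta:=\|u\|_G\|z\|_G$. With the minimizing $\tilde z$ put $x:=(u,\tilde z)/\|u\|_G$ and $x':=(0,z)/\|z\|_G$. Set

$$M':=M+\vartheta(x'x^T+xx'^T),\qquad G':=G-\vartheta(xx^T+x'x'^T).$$

We have $\operatorname{tr}G^{-1}(G-G')=2\vartheta\le1/2$, which gives the bounds on $G'$. Since $\pm(M'-M)\le G-G'$, Lemma 3.2 applies. □

These modifications will build a chain in $S$, in the spirit of [11]. The sign of its last link cannot be ignored.

**Lemma 4.2.** *Let $1\le k<n$, and let $u_1,\dots,u_{k+1}$ and $z_1,\dots,z_k$ be orthonormal systems. No vector $u$ satisfies (2) for both of the operators*

$$S_\pm=\tau\sum_{i<k}z_i(u_i-u_{i+1})^T+\tau z_k(u_k\mp u_{k+1})^T.$$

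*Proof.* For $S_+$, the matrix $\tau^{-2}S^TS$ is the Laplacian of a path with $k+1$ vertices. Thus $u_*=\sum_i x_iu_i$, where $x_i$ is a fixed positive multiple of $\cosh((k+\frac32-i)\phi)$ and $2\sinh(\phi/2)=1/\tau$. It follows that

$$x_{k+1}/x_1\ge e^{-k\phi}\ge e^{-k/\tau}>\delta.$$

By the symmetry of the path, $u_{k+1}^TH^{-1}u_{k+1}=x_1=\|u_*\|_H^2$. So (2) implies $|u_{k+1}^Tu-x_{k+1}|\le\delta x_1$, and hence $u_{k+1}^Tu>0$. For $S_-$ the same argument gives $u_{k+1}^Tu<0$. □

### 4.2 The adversary

Our adversary, Alg. 1, postpones each link for as long as possible. It then uses the directions about which the algorithm knows least.

**Algorithm 1** Adversary

> add $\tau z_1u_1^T$ to the $S$-block via Lemma 4.1, and set $k\leftarrow1$
> **loop**
> &emsp; $u\leftarrow$ a minimizer of $\|\cdot\|_G$ among Euclidean unit vectors orthogonal to $u_1,\dots,u_k$
> &emsp; $z\leftarrow$ a minimizer of $\|\cdot\|_G$ among Euclidean unit vectors orthogonal to $z_1,\dots,z_k$
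> &emsp; $\vartheta\leftarrow\tau\|u\|_G(\|z_k\|_G+\|z\|_G)$
> &emsp; **if** $\vartheta\le q/4$ **then** answer the next query via Lemma 3.3
> &emsp; **else if** $\vartheta\le1/4$ and $k<n-1$ **then**
> &emsp;&emsp; add $\tau(z-z_k)u^T$ to the $S$-block via Lemma 4.1
> &emsp;&emsp; $u_{k+1}\leftarrow u$, $z_{k+1}\leftarrow z$, $k\leftarrow k+1$
> &emsp; **else** stop

**Theorem 4.3.** *Let $\kappa>1$, $n\ge2$ and $c_\kappa:=q\eta/23$. If a deterministic algorithm achieves (2) on $\mathcal P$ with at most $t$ products, then*

$$3t\log\frac1q\ \ge\ \sum_{j=1}^n\log\frac{c_\kappa\sigma_j}\tau. \tag{5}$$

*This already holds on the subclass with $\dim U=\dim Z=n$ and $\|S\|\le2\tau$. If $\gamma_1=\gamma_n$, then on the subclass with $\dim U=n$ we also have*

$$t\log\frac1q\ \ge\ \sum_{j=2}^n\log\frac{c_\kappa\sigma_j}\tau. \tag{6}$$

*Proof.* We may assume $c_\kappa\sigma_1>\tau$. Then $\tau\|u_1\|_G\|z_1\|_G=\tau/(\eta\sigma_1)\le1/4$, so the first link is allowed. While the counter equals $k$, the $S$-block is

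$$\tau\sum_{i<k}z_i(u_i-u_{i+1})^T+\tau z_ku_k^T.$$

Suppose that the algorithm returns its result while the adversary waits for a query. By Lemmas 4.1 and 3.2, either of $\pm\tau z_ku^T$ can be added consistently with all answers. This contradicts Lemma 4.2. So the adversary stops, after at most $t$ answers and at most $n-1$ links. The total growth factors of $Q_U$ and $Q_Z$ therefore satisfy

$$\Phi_U\Phi_Z\le q^{-t}\,2^{(n-1)/2}. \tag{7}$$

Let $a_1\le a_2\le\dots$ and $b_1\le b_2\le\dots$ be the final eigenvalues of $Q_U^{1/2}$ and $Q_Z^{1/2}$. Let $\varphi_k$ be the growth factor of $Q_Z$ from just before the link that introduces $z_k$ until the last evaluation of $\vartheta$ with counter $k$. Put $\varphi_k:=1$ if $k$ is never reached. These periods are disjoint, so $\prod_k\varphi_k\le\Phi_Z$. We claim that

$$q<8\sqrt2\,\tau\varphi_k\,a_{k+1}b_{k+1}\qquad(1\le k<n). \tag{8}$$

At the last evaluation with counter $k$, the Courant-Fischer theorem and monotonicity give $\|u\|_G\le a_{k+1}$, $\|z\|_G\le b_{k+1}$ and $\|z_k\|_G\le\varphi_kb_k$. Hence

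$$q/4<\vartheta\le2\tau\varphi_ka_{k+1}b_{k+1},$$

which proves (8) for every $k$ that is reached. Now suppose that the adversary stops with $k<n-1$, so that $\vartheta>1/4$. An answer multiplies $\vartheta$ by at most $1/q$. Thus no answer was given with this counter, and $\varphi_k\le\sqrt2$. It follows that $1<8\sqrt2\,\tau a_{k+1}b_{k+1}$, which implies (8) for all larger indices.

The initial eigenvalues are $1/(\sqrt\eta\beta_j)$ and $1/(\sqrt\eta\gamma_j)$. Hence, with $\theta=1$,

$$\prod_{j=2}^n\eta\sigma_ja_jb_j\le\Phi_U\Phi_Z^\theta. \tag{9}$$

Multiplying the inequalities (8), and using (7) and $16\sqrt2<23$, we get

$$(1+\theta)\,t\log\frac1q\ge\sum_{j=2}^n\log\frac{c_\kappa\sigma_j}\tau. \tag{10}$$

If all $\gamma_j$ are equal and $m\ge2n$, then $(\sqrt\eta\gamma_nb_n)^{m-n+1}\le\Phi_Z$. So (9) and (10) hold with $\theta=(n-1)/(m-n+1)$. Letting $m\to\infty$ gives (6).

For (5) take $m=n$ and consider a second adversary, who only applies Lemma 3.3. At the end, $\|u_1\|_G\|z_1\|_G\le q^{-t}/(\eta\sigma_1)$. If this were at most $1/4$, both $S=0$ and $S=z_1u_1^T$ would be possible. By (2), the first requires $g^Tu\ge3/4$ and the second $g^Tu\le5/8$. Hence $t\log(1/q)\ge\log(\eta\sigma_1/4)\ge\log(c_\kappa\sigma_1/\tau)$. Adding (10) with $\theta=1$ gives (5). All $S$-blocks that occurred have norm at most $2\tau$. □

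**Few controls.** For a low dimensional control space, [9, Sec. 7.1] assembles the Schur complement with one solve per control. With iterative solves, at most one of them can be saved to leading order.

**Corollary 4.4.** *Fix $\kappa>1$, $n\ge2$ and $\delta$. Let $T(\sigma)$ be the deterministic complexity of (2) for the problems with $I\le A\le\kappa I$, $\dim U=n$ and $\|B\|\|C\|\le\sigma$. As $\sigma\to\infty$,*

$$(n-1)\frac{\log\sigma}{\log(1/q)}-O(1)\ \le\ T(\sigma)\ \le\ n\,\frac{\log\sigma}{\log(1/q)}+O(1).$$

*Proof.* The lower bound is (6). For the upper bound, $\ell$ Chebyshev steps for each column of $B$ yield $\tilde S$ with $\|\tilde S-S\|\le\varepsilon:=2q^\ell\sigma$. Then $\tilde H:=I+\tilde S^T\tilde S$ satisfies $\pm(\tilde H-H)\le(\varepsilon+\varepsilon^2)H$. For $\varepsilon\le\delta/2$, the vector $\tilde H^{-1}g$ satisfies (2). □

## 5 Lower bounds for randomized algorithms

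Against a randomized algorithm the operator has to be drawn in advance. We use a Wishart matrix, conditioned on the value of $S$. Algorithms are assumed to be measurable, and without loss of generality their queries are orthonormal.

### 5.1 Wishart matrices

Let $\mathcal W_N(\nu)$, $\nu\ge N$, be the law of $W=\Xi\Xi^T$ for a standard Gaussian $N\times\nu$ matrix $\Xi$. We use three facts, see [10, Thms. 3.2.10, 3.2.11] and [3, Thm. II.13].

- **(W1)** If $W_{11}$ is a diagonal block of size $i$, then $W_{11}\sim\mathcal W_i(\nu)$, its Schur complement has law $\mathcal W_{N-i}(\nu-i)$, and $W_{21}W_{11}^{-1/2}$ is standard Gaussian. These three matrices are independent.
- **(W2)** If $F$ has full column rank $n$, then $(F^TW^{-1}F)^{-1}$ is Wishart with $\nu-N+n$ degrees of freedom and scale matrix $(F^TF)^{-1}$.
- **(W3)** With probability at least $1-2e^{-r^2/2}$, all singular values of $\Xi$ are within $\sqrt N+r$ of $\sqrt\nu$.

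Let a deterministic algorithm query $W$. Denote by $h_s$ its first $s$ answers and by $V_s$ the span of its first $s$ queries. Starting from $(W_0,F_0,K_0)=(W,F,0)$, eliminate the query $v=v_{s+1}$ by

$$W_{s+1}=W_s-\frac{W_svv^TW_s}{v^TW_sv},\quad F_{s+1}=F_s-\frac{W_svv^TF_s}{v^TW_sv},\quad K_{s+1}=K_s+\frac{F_s^Tvv^TF_s}{v^TW_sv}.$$

The matrices $F_s$, $K_s$ and $\Gamma_s:=F_s^TF_s$ are determined by $h_s$. Regarding $W_s$ as an operator on $V_s^\perp$, we have

$$M:=F^TW^{-1}F=K_s+F_s^TW_s^{-1}F_s,\qquad P_{V_s^\perp}W^{-1}F=W_s^{-1}F_s, \tag{11}$$

where $P_{V_s^\perp}$ is the orthogonal projector. As observed in [2], rotation invariance and (W1) give by induction that $W_s\sim\mathcal W_{N-s}(\nu-s)$ conditionally on $h_s$. Moreover,

$$F_{s+1}=(I-vv^T)F_s-\zeta v^TF_s,\qquad\zeta=\xi/\chi_{\nu-s}, \tag{12}$$

where $\xi$ is standard Gaussian in $V_{s+1}^\perp$ and $\chi_{\nu-s}$ is an independent chi variable. We write $\zeta_1$ for the component of $\zeta$ in $\operatorname{ran}(I-vv^T)F_s$ and $\zeta_2:=\zeta-\zeta_1$.

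For $s<N-n$, the matrix $F_s$ has full rank almost surely. By (11) and (W2), the conditional density of $M$ given $h_s$ is the continuous inverse Wishart density

$$p_s(M)\propto\det(M-K_s)^{-\mu/2}\exp\big(-\tfrac12\operatorname{tr}\Gamma_s(M-K_s)^{-1}\big),\qquad\mu:=\nu-N+2n+1,$$

on $M>K_s$, extended by zero. Densities of symmetric matrices refer to their upper triangular entries.

Suppose that $\mu\le\Lambda$, $M-K_s\ge\Gamma_s/\Lambda$ and $\varepsilon:=\|\Gamma_s^{-1/2}(M'-M)\Gamma_s^{-1/2}\|\le1/(2\Lambda)$. On the segment from $M$ to $M'$, the inverse of $\Gamma_s^{-1/2}(\,\cdot\,-K_s)\Gamma_s^{-1/2}$ has norm at most $2\Lambda$. Differentiation along this segment gives

$$|\log p_s(M')-\log p_s(M)|\le n\varepsilon(\mu\Lambda+2\Lambda^2)\le3n\Lambda^2\varepsilon. \tag{13}$$

### 5.2 Simulation by products with $S$

The following result does not depend on what the algorithm is meant to compute. All $o(1)$ terms refer to $\sigma\to\infty$ with $\kappa$ fixed, and are uniform in the other data.

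**Theorem 5.1.** *Let $\kappa>1$, $n\le\sigma^{1/50}$ and $t\le\sigma^{1/25}$. Let $S$ be a random symmetric $n\times n$ matrix with $\|S\|\le\sigma^{1/5}$ and density at most $2$. There are fixed $B,C$ with $\|B\|\|C\|=\sigma$, and a random $A$ with $CA^{-1}B=S$, such that:*

*i) $I\le A\le\kappa I$ with probability $1-o(1)$.*

*ii) For each deterministic algorithm with $t$ products with $A$, there is a randomized algorithm with at most $48\,t\log(1/q)/\log\sigma$ products with $S$, such that the two joint laws of $S$ and the output differ by $o(1)$ in total variation.*

*Proof.* **Construction.** Put $N:=\lceil\sigma^{1/10}\rceil$, $\nu:=\lceil N/q^4\rceil$, $\lambda:=(1-q)^2\nu$ and $\Lambda:=(1+q)^2\nu=\kappa\lambda$. Since $\mu/\nu\to1-q^4$, we have $\lambda\le\mu\le\Lambda$ for large $\sigma$. Let $F$ consist of the first $n$ unit vectors of $\mathbb R^N$, and set

$$A:=\frac1\lambda\begin{pmatrix}W&0\\0&\mu I_n\end{pmatrix},\qquad B:=\begin{pmatrix}F\\I\end{pmatrix},\qquad C:=\frac\sigma2\,(F^T,\ -I).$$

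Then $CA^{-1}B=S$ if and only if $M=M(S):=I/\mu+2S/(\sigma\lambda)$.

Let $\mathbb P$ be the law $\mathcal W_N(\nu)$. The actual law $\mathbb P'$ of $W$ is obtained by drawing $S$ and conditioning $\mathbb P$ on $M=M(S)$. Thus $d\mathbb P'/d\mathbb P=\pi(M)/p_0(M)$, where $\pi\le2(\sigma\lambda)^{n^2}$ is the density of $M(S)$.

The density $p_0$ is maximal at $I/\mu$. By (W3), the set $\|M\|\le1$, whose volume is at most $2^{n^2}$, has $\mathbb P$-probability at least $1/2$. Together with (13) this gives $p_0\ge2^{-n^2-2}$ on the support of $\pi$. Hence, for large $\sigma$,

$$d\mathbb P'/d\mathbb P\le\sigma^{3n^2}=e^{o(N)}. \tag{14}$$

**A typical event.** Consider the conditions $\lambda I\le W\le\Lambda I$ and

$$q^6\Gamma_s\le\Gamma_{s+1}\le q^{-6}\Gamma_s\qquad(s<t). \tag{15}$$

Under $\mathbb P$ they fail with probability at most $e^{-cN}$, where $c=c(\kappa)>0$. For the first condition this is (W3). For (15) let $f=F_sx$. By (12), $\|F_{s+1}x\|$ differs by at most $\|\zeta_1\|\|f\|$ from

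$$\big(\|f\|^2-(1-\|\zeta_2\|^2)(v^Tf)^2\big)^{1/2}.$$

Since $n,t=o(N)$, chi-square tail bounds show that $\|\zeta_1\|$ and $|\,\|\zeta_2\|-q^2|$ are below any fixed positive number in all steps, except with probability exponentially small in $N$. This gives $q^3\|f\|\le\|F_{s+1}x\|\le q^{-3}\|f\|$ for all $x$.

By (14), both conditions hold with probability $1-o(1)$ under $\mathbb P'$. This proves i). Since $W_s\le W$, the first condition and (11) also imply

$$M-K_s\ge\Gamma_s/\Lambda\qquad(s\le t). \tag{16}$$

**The simulation.** The new algorithm generates the answers itself. It maintains a subspace $D\subset\mathbb R^n$, initially $\{0\}$, on which it knows $S$. Let $P$ be the orthogonal projector onto $D^\perp$.

Before answer $s+1$, and as long as $\|P\Gamma_s^{-1}P\|>\sqrt\sigma$, it applies $S$ to a top eigenvector of $P\Gamma_s^{-1}P$ and adds this vector to $D$. By symmetry it then knows $M_s:=M(S-PSP)$. It draws the next answer with density

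$$p_{s+1}(M_s)/p_s(M_s)$$

relative to the $\mathbb P$-law of this answer given $h_s$. The total mass is at most one. Indeed, $\mathbb E(p_{s+1}(M')\mid h_s)=p_s(M')$ for almost every $M'$, and continuity and Fatou's lemma give "$\le$" for every $M'$. The simulation aborts with the missing probability. It also aborts if $p_s(M_s)=0$ or if (15) fails.

**Number of products.** The quadratic form $\Gamma_{s+1}-\Gamma_s$ vanishes on $\{x:v^TF_sx=0\}$. So it has rank at most two, and the same is true of $\Gamma_{s+1}^{-1}-\Gamma_s^{-1}$. By (15), the determinant of the compression of $\Gamma_s^{-1}$ to any fixed subspace changes in each step by a factor in $[q^{12},q^{-12}]$.

Consider this determinant on the current space $D^\perp$, with the value $1$ if $D^\perp=\{0\}$. Since $\Gamma_0=I$, it starts at $1$ and is never below $q^{12t}$. Each product with $S$ divides it by more than $\sqrt\sigma$. The number $k$ of these products therefore satisfies $q^{12t}\le q^{-12t}\sigma^{-k/2}$, which is the claimed bound.

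**Comparison of the laws.** Take as reference measure the product of the law of $S$ and the $\mathbb P$-law of $h_t$. On the set where (15) and (16) hold, the true and the simulated law of $(S,h_t)$ have the densities

$$\prod_{s<t}\frac{p_{s+1}(M)}{p_s(M)}\qquad\text{and}\qquad\prod_{s<t}\frac{p_{s+1}(M_s)}{p_s(M_s)},\qquad M=M(S).$$

We have $M-M_s=2PSP/(\sigma\lambda)$, and $\|P\Gamma_r^{-1}P\|\le q^{-6}\sqrt\sigma$ for $r=s,s+1$. So (13) applies to $p_s$ and $p_{s+1}$ with $\varepsilon\le2q^{-6}\sigma^{-3/10}/\lambda$. The logarithms of the two densities differ by at most

$$12q^{-6}\,tn\Lambda^2\sigma^{-3/10}/\lambda=O(\sigma^{-7/50}).$$

Since this set has true probability $1-o(1)$, ii) follows. □

### 5.3 The reduced problem

It remains to choose a distribution for $S$. Square Wishart matrices were used as hard instances in [2]. We need a bound at constant relative accuracy.

**Lemma 5.2.** *There is an absolute constant $c_0>0$ with the following property. Let $W\sim\mathcal W_n(n)$ and $\|g\|=1$. An algorithm with $k\le c_0n-1$ products returns $x$ with $\|x-W^{-1}g\|\le\frac12\|W^{-1}g\|$ with probability at most $1/3$.*

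*Proof.* Otherwise there is a sequence of deterministic algorithms with $(k+1)/n\to0$ and success probability above $1/3$. Spending one more product, we may assume $x\in V_k$. We use Section 5.1 with $F=g$ and write $r_s:=F_s$. By (11),

$$\|W_k^{-1}r_k\|\le\min\{\|x-W^{-1}g\|,\ \|W^{-1}g\|\}. \tag{17}$$

In (12) we have $\mathbb E\zeta=0$, $\mathbb E\|\zeta\|^2=1+O(1/n)$ and $\mathbb E\|\zeta_2\|\ge1-O(1/n)$. Hence $\mathbb E(\|r_{s+1}\|^2\mid h_s)\le(1+O(1/n))\|r_s\|^2$. By Jensen's inequality,

$$\mathbb E(\|r_{s+1}\|\mid h_s)\ge\big(\|(I-vv^T)r_s\|^2+(v^Tr_s)^2(\mathbb E\|\zeta_2\|)^2\big)^{1/2}\ge(1-O(1/n))\|r_s\|.$$

Together these give $\mathbb E(\|r_k\|-1)^2=O(k/n)\to0$.

For $W'\sim\mathcal W_i(i)$ and a unit vector $e$, block inversion with (W1) and (W2) shows that $\|W'^{-1}e\|$ is distributed as $\chi_1^{-2}(1+\chi_{i-1}^2/\chi_2^2)^{1/2}$, with independent chi variables. Thus

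$$X:=\|W_k^{-1}r_k\|/\sqrt n\quad\text{and}\quad X':=\|W^{-1}g\|/\sqrt n$$

both converge in law to $1/(\chi_1^2\chi_2)$. Since $X\le X'$ and $\mathbb E(\arctan X'-\arctan X)\to0$, we conclude that $X/X'\to1$ in probability. By (17) the success probability tends to zero, a contradiction. □

**Theorem 5.3.** *There are absolute constants $c,n_0>0$, and for each $\kappa>1$ a number $\sigma_0(\kappa)$, with the following property. Let $n\ge n_0$ and $\sigma_n\ge\max\{n^{50},\sigma_0(\kappa)\}$. If a randomized algorithm uses at most $t$ products and achieves (2) with probability at least $1/2$ on each problem in $\mathcal P$, then*

$$t\ \ge\ c\,\frac{n\log\sigma_n}{\log(1/q)}.$$

*This already holds on the subclass with $\dim U=\dim Z=n$ and $\|S\|\le\sigma_n^{1/5}$.*

*Proof.* Let $\sigma:=\sigma_n$. We may assume $t\le\sigma^{1/25}$. Take $S=\sigma^{1/10}W'$ with $W'\sim\mathcal W_n(n)$.

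We have $\mathbb E\operatorname{tr}W'=n^2$. Each diagonal entry of $W'^{-1}$ has the law of $\chi_1^{-2}$, so all of them are at most $n^2\sigma^{1/50}$ with probability at least $1-\sigma^{-1/100}$. Hence $\sigma^{1/50}I\le S\le\sigma^{1/5}I$ with probability $1-o(1)$. We condition on this event. The density of $W'$ is at most $\det(W')^{-1/2}$, so the conditional density of $S$ is at most $2$.

Apply Theorem 5.1, and rescale $B$ and $C$ to the norms $\beta_n$ and $\gamma_n$. The problem lies in the stated subclass with probability $1-o(1)$. For a suitable fixed choice of its random numbers, the algorithm succeeds with probability at least $1/2-o(1)$. So does its simulation, which uses at most $k:=\lfloor48\,t\log(1/q)/\log\sigma\rfloor$ products with $S$.

One more product yields $Su$. On success,

$$\|Su-Su_*\|\le\delta\|u_*\|_H\le\tfrac14\|S^{-1}g\|,\qquad Su_*=(I+S^{-2})^{-1}S^{-1}g,$$

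so $\|Su-S^{-1}g\|\le\frac12\|S^{-1}g\|$ for large $\sigma$. Removing the conditioning changes the probability by $o(1)$. Lemma 5.2 gives $k+2>c_0n$, and the claim follows with $n_0=4/c_0$. □

## 6 An algorithm of optimal complexity

We now show that (3) can be attained. The method uses the leading singular vectors of $B$ and $C$. Their computation does not involve $A$ and is free in our model.

**Theorem 6.1.** *Let $\kappa>1$, $n\ge\log(1/\delta)$ and $\sigma_n\ge\tau$. There is a deterministic algorithm that achieves (2) on $\mathcal P$ with $O\big(\sqrt\kappa\sum_{j\le n}(1+\log(\sigma_j/\tau))\big)$ products.*

*Proof.* Let $R$ be the Chebyshev residual polynomial for $[1,\kappa]$ of degree $\lceil\sqrt\kappa\rceil$, evaluated at $A$. Then $\|R\|\le2e^{-2}<1/2$, and $\hat A:=I-R$ has its spectrum in $[1/2,3/2]$. The operator $(I-R^i)A^{-1}$ is a polynomial in $A$ of degree $O(i\sqrt\kappa)$.

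**Large singular values.** For $i\ge1$, let $\Pi_i$ project onto the right singular vectors of $B$ with singular values in $]2^{i-1}\beta_n,2^i\beta_n]$. Let $\Pi_0$ project onto the remaining ones. Set

$$Y_B:=\sum_{i\ge1}(I-R^{2i})A^{-1}B\Pi_i,\qquad B':=B-AY_B=\sum_{i\ge0}R^{2i}B\Pi_i.$$

Then $\|B'\|\le2\beta_n$. In the same way we obtain $C^T=AY_C+C'^T$ with $\|C'\|\le2\gamma_n$. Computing these matrices takes

$$O\Big(\sqrt\kappa\sum_{j\le n}\big(1+\log(\sigma_j/\sigma_n)\big)\Big) \tag{18}$$

products. As in adjoint error correction [12], $S=CY_B+Y_C^TB'+C'A^{-1}B'$. With $\ell:=\lceil\log_2(6\sigma_n/\tau)\rceil$ define

$$S_0:=CY_B+Y_C^TB'+C'(I-R^\ell)A^{-1}B',\qquad\hat C:=\frac{C'}{2\gamma_n},\qquad\hat B:=\frac{2\gamma_n}\tau R^\ell\hat AA^{-1}B'.$$

Then $S=S_0+\tau\hat C\hat A^{-1}\hat B$ with $\|\hat B\|,\|\hat C\|\le1$. Each of $S_0,\hat A,\hat B,\hat C$ and their transposes can be applied with $O(\ell\sqrt\kappa)$ products.

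**The remaining problem.** We use an exact augmented Lagrangian of the type introduced in [5]. For $x=(u,y,p)$ and $w:=S_0u/\tau+\hat Cy$, define a symmetric matrix $\mathcal K$ by

$$x^T\mathcal Kx:=\|u\|^2+\tau^2\big(\|w\|^2-2p^T(\hat Ay-\hat Bu)+12\|\hat Ay-\hat Bu\|^2+2\|\hat Ap-\hat C^Tw\|^2\big).$$

Put $e:=y-\hat A^{-1}\hat Bu$ and $r:=\hat Ap-\hat C^Tw$. Then $w=Su/\tau+\hat Ce$ and

$$x^T\mathcal Kx=\|u\|_H^2+\tau^2\big(12\|\hat Ae\|^2-\|\hat Ce\|^2-2r^Te+2\|r\|^2\big). \tag{19}$$

The bracket lies between $\|e\|^2+\|r\|^2$ and $28\|e\|^2+3\|r\|^2$. From $\|y\|\le\|e\|+2\|u\|$ and $\|p\|\le2(\|r\|+\|Su\|+\|e\|)$ we obtain $\|x\|^2\le17\,x^T\mathcal Kx$.

On a subspace of codimension at most $n$ we have $\|Su\|\le\tau\|u\|$. There $\|e\|^2\le5\|x\|^2$ and $\|r\|\le\frac32\|p\|+3\|u\|+\|y\|\le\frac72\|x\|$, so that $x^T\mathcal Kx\le179\tau^2\|x\|^2$.

Thus (4) applies with $\chi=(56\tau)^2$. Started at zero, CG solves $\mathcal Kx=(g,0,0)$ to relative energy error $\delta$ within $43n$ iterations. By (19), the exact solution $x_*$ has the control $u_*$ and $e=r=0$. Hence

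$$\|u-u_*\|_H\le\|x-x_*\|_{\mathcal K}\le\delta\|x_*\|_{\mathcal K}=\delta\|u_*\|_H.$$

Adding the $O(n\ell\sqrt\kappa)$ products of this iteration to (18) gives the claim. □

Our main result follows by combining the two bounds.

**Theorem 6.2.** *Let $\kappa\ge2$, $\delta\le1/4$, $n\ge\log(1/\delta)$ and $\sigma_n\ge1000\tau$. Up to absolute constants, the smallest number of products with which a deterministic algorithm achieves (2) on $\mathcal P$ equals $\sqrt\kappa\sum_{j\le n}\log(\sigma_j/\tau)$.*

*Proof.* For $\kappa\ge2$ we have $c_\kappa\ge1/540$, and hence $\log(c_\kappa\sigma_j/\tau)\ge0.08\log(\sigma_j/\tau)$. Now use (5), $\log(1/q)\le2.5/\sqrt\kappa$ and Theorem 6.1. □

## 7 Examples

We evaluate the bounds for two classes modelled on the examples of [9, Sec. 8]. We fix $\kappa\ge2$ and $\delta$, let $\alpha\to0$, and assume

$$s_j(B)\le\alpha^{-1/2}j^{-a/2},\qquad s_j(C)\le j^{-a/2}\qquad\text{for all }j. \tag{20}$$

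For $H^1$ states in $d$ space dimensions, $a=2/d$ corresponds to distributed $L^2$ control and observation, and $a=1/(d-1)$ to boundary control and observation. The hard problems behind (5) and Theorem 5.3 have $\dim U=\dim Z=n$, so they satisfy (20) also for $j>n$.

**Algebraic decay.** Assume only (20). Then $s_{2j-1}(S)\le\sigma_j=\alpha^{-1/2}j^{-a}$. So the problems lie in a class $\mathcal P$ with $n\asymp\alpha^{-1/(2+2a)}$ and $\sigma_n\asymp\tau$. We apply Theorem 6.1 after enlarging the $\beta_j$ by a constant factor, and (5) after reducing $n$ by a constant factor. Since $\sum_{j\le n}\log(n/j)\le n$, the deterministic complexity is of order

$$\sqrt\kappa\;\alpha^{-1/(2+2a)}.$$

This amounts to $O(\sqrt\kappa)$ products for each iteration in the PPCG estimate. Here high accuracy is unnecessary on average.

**Strong smoothing.** Assume in addition that $s_j(S)\le\alpha^{-1/2}\exp(-j^b)$ for some $b>0$. This models control and observation on separated parts of the boundary, as in implant design. We may take $n\asymp(\log(1/\alpha))^{1/b}$, and then $\log(\sigma_j/\tau)\asymp\log(1/\alpha)$ for all $j\le n$. After reducing $n$ by a constant factor, the hard problems satisfy the additional assumption too, because they have $\|S\|\le\alpha^{-1/10}$. Both the deterministic and the randomized complexity are therefore of order

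$$\sqrt\kappa\;n\log(1/\alpha).$$

Here no algorithm improves by more than a constant factor on the cost of $n$ PDE solves of relative accuracy $\sqrt\alpha$.

## 8 Conclusion

In the matrix-vector model, and under the assumptions of Theorem 6.2, the work that can be saved by inexact PDE solves is determined by the singular values of the control and observation operators. If their algebraic decay already explains the convergence of PPCG, a bounded number of cycles per iteration suffices for a suitably modified method. If PPCG converges fast because $CA^{-1}B$ smooths much more than its factors, the cost of accurate solves is unavoidable, even for a coarse tangential step.

The lower bounds are worst-case statements about classes of operators, not about a particular PDE. Access to matrix entries or further structure can circumvent them. For example, coinciding control and observation admit preconditioners that are robust in $\alpha$ [15]. Two questions remain open: whether (3) holds for randomized algorithms in the whole parameter range, and whether it can be attained when products with $B$ and $C$ are counted as well.
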